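# Sharp thresholds for random errors in forward–backward splitting for split monotone variational inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tianchai's inertial viscosity forward–backward algorithm for split monotone variational inclusions admits errors that are summable and of size $o(\alpha_n)$, where $\alpha_n$ is the viscosity weight. We determine how far this can be relaxed for random errors when a single error sequence has to be tolerated by all problems. Let $\alpha_n=c(n+1)^{-\beta}$ with $c,\beta\in(0,1]$, let the step sizes approach admissible limits at rate $O(\alpha_n)$, and let the inertial term be $o(\alpha_n)$. Let the errors be independent, centered, sub-Gaussian of size $\alpha_n^a$, and confined to finite-dimensional subspaces. The threshold for $a$ is $7/12$ if the limiting step size of the first inclusion is less than twice its cocoercivity constant, and $2/3$ if the two are equal. Above the threshold, almost surely, the algorithm converges strongly on every solvable problem. Below it, in infinite dimension, almost every choice of signs in the errors $\pm\alpha_n^av$ admits a solvable problem, depending on the signs, on which every run is unbounded. The threshold $7/12$ also governs the proximal point algorithm with constant step and errors $\pm(n+1)^{-a}v$. The case in which $a$ equals the threshold is left open.

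**MSC:** 47H05; 47H09; 47J25; 60E15

**Keywords:** Split monotone variational inclusion; Forward–backward method; Nonsummable errors; Viscosity approximation; Proximal point algorithm; Lower bound

## 1 Introduction

Consider real Hilbert spaces $H_1,H_2$ and a bounded linear operator $A:H_1\to H_2$, and write $L=\|A\|^2$. On each $H_i$ we are given a $\psi_i$-inverse strongly monotone mapping $f_i$ and a maximal monotone operator $B_i$. The split monotone variational inclusion problem asks for a point of
$$\Omega=\{x\in H_1:\ 0\in f_1(x)+B_1(x),\ \ 0\in f_2(Ax)+B_2(Ax)\}.$$
We call the problem *solvable* if $\Omega\ne\emptyset$.

Moudafi [2] solved it, with weak convergence, by alternating two forward–backward steps. Tianchai [1] added inertia, a contraction $f:H_1\to H_1$, and an error in each of the two steps:
$$\begin{cases}z_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=z_n+\gamma_nA^*\big(J^{B_2}_{\eta_n}((I-\eta_nf_2)Az_n+\xi_n)-Az_n\big),\\ x_{n+1}=\alpha_nf(y_n)+(1-\alpha_n)J^{B_1}_{\lambda_n}((I-\lambda_nf_1)y_n+\varepsilon_n).\end{cases}\tag{1.1}$$
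Here $J^B_\lambda=(I+\lambda B)^{-1}$, and $(\lambda_n,\eta_n,\gamma_n)$ ranges over
$$\Pi=(0,2\psi_1]\times(0,2\psi_2]\times(0,1/L).$$
The strong convergence theorem of [1] requires
$$\|\varepsilon_n\|+\|\xi_n\|=o(\alpha_n),\qquad\sum_n(\|\varepsilon_n\|+\|\xi_n\|)<\infty.\tag{1.2}$$
The experiments in [1] use errors that are multiples of one fixed vector. For the image problem they use $\alpha_n=10^{-6}/(n+1)$ and favor the endpoint $\lambda_n=2\psi_1$.

Summable errors go back to Rockafellar [3]; see Combettes and Wajs [4] for forward–backward splitting and Xu [5] for anchored methods. Errors of size $o(\alpha_n)$ appear in Boikanyo and Moroşanu [6]. Under merely bounded errors, Le, Mordukhovich and Théra [7] obtain approximate solutions. Conditions such as (1.2) have the merit that they hold or fail regardless of the problem, so no independence between the errors and the operators is needed. If only the sizes of the errors are known, $o(\alpha_n)$ cannot be weakened to $O(\alpha_n)$. Indeed, with all operators and $f$ equal to zero, $\theta_n=0$, $\xi_n=0$ and $\varepsilon_n=\alpha_nv$, the iterates tend to $v$ instead of $0$.

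Stochastic analysis does better by using cancellation, as in Robbins and Siegmund [8] or Bravo and Cominetti [9]. There the operator is fixed first, and the exceptional null set depends on it. The pathwise noise conditions of stochastic approximation [10] concern methods with vanishing step sizes.

We ask how much cancellation is worth when the guarantee must hold for all problems at once, as it does under (1.2). The model case is $\varepsilon_n=\pm\alpha_n^av$ with random signs, for which (1.2) needs $a>1$. For power-law weights and the parameters described in Sect. 3, we prove that the threshold is
$$a^*=\begin{cases}7/12,&\lim\lambda_n<2\psi_1,\\ 2/3,&\lim\lambda_n=2\psi_1.\end{cases}\tag{1.3}$$
If $a>a^*$, almost every error sequence is tolerated by every solvable problem (Theorem 3.1). If $a<a^*$ and $\dim H_1=\infty$, almost every error sequence makes the algorithm diverge on some solvable problem (Theorem 3.2). To our knowledge, neither exponent has appeared in this question before. Both exceed the exponent $1/2$ that suffices to keep the perturbed iterates of a fixed mapping, or of all linear mappings, bounded (Remark 4.4).

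Three ideas are borrowed. The comparison of an orbit with its own shifts, and the averaging at the end of the proof of Theorem 3.1, come from nonlinear ergodic theory [11, 12]. Lemma 2.5 is a form of van der Corput's shifting argument. Prescribing a mapping on an orbit and extending it by Kirszbraun's theorem is the method of [13, 14]. We do not use the convergence theorem of [1]. Some regularity of $\alpha_n$ is unavoidable at $\lambda_n=2\psi_1$, where (1.1) contains Halpern's iteration for an arbitrary nonexpansive mapping; see [15].

Section 2 contains the tools, and Sect. 3 the two theorems. Section 4 applies them to the algorithm without viscosity and to the parameters of [1], and examines the hypotheses.

## 2 Preliminaries

Let $H$ be a real Hilbert space. We write $\operatorname{Fix}(T)$ for the fixed-point set of $T$ and $P_\Omega$ for the metric projection. The letter $C$ denotes constants that may change from line to line but do not depend on $n$ or on other running indices.

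For $\kappa\ge0$ put
$$\mathcal Q_\kappa(x,y)=\|x\|^2-\|y\|^2-\kappa\|x-y\|^2,\qquad a(\kappa)=\begin{cases}7/12,&\kappa>0,\\2/3,&\kappa=0.\end{cases}$$
Let $\mathcal A_\kappa$ be the class of $T:H\to H$ such that $\mathcal Q_\kappa(x-x',Tx-Tx')\ge0$ for all $x,x'$. The following facts are standard [16]:

(i) $T\in\mathcal A_\kappa$ if and only if $(1+\kappa)T-\kappa I$ is nonexpansive;

(ii) $\mathcal A_1$ is the class of resolvents of maximal monotone operators;

(iii) for $0<\lambda\le2\psi$, a mapping $F$ is $\psi$-inverse strongly monotone if and only if $I-\lambda F\in\mathcal A_{2\psi/\lambda-1}$.

Throughout,
$$\alpha_n=c(n+1)^{-\beta},\qquad N=N_n=\lceil(n+1)^\beta\rceil,\qquad c,\beta\in(0,1].$$
Then $N\le n+1$, and for $n\le k,l\le n+N$,
$$c\le N\alpha_n\le2c,\qquad\alpha_n/2\le\alpha_k\le\alpha_n,\qquad|\alpha_k-\alpha_l|\le\alpha_n|k-l|/N.\tag{2.1}$$

For a real random variable $X$ let $\|X\|_{\rm sg}=\inf\{K>0:\mathbb E\exp(X^2/K^2)\le2\}$. A *noise of order $a$* is a sequence $(\zeta_n)$ of independent centered real random variables with $\|\zeta_n\|_{\rm sg}=O(\alpha_n^a)$. By the Borel–Cantelli lemma, almost surely $\zeta_n=O(\alpha_n^{a'})$ for every $a'<a$.

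The first three lemmas are known. Lemma 2.1 is the Kirszbraun–Valentine theorem combined with (i).

**Lemma 2.1** ([17]) *If $G\subset H\times H$ satisfies $\mathcal Q_\kappa(x-x',y-y')\ge0$ for all $(x,y),(x',y')\in G$, then $G$ lies in the graph of some $T\in\mathcal A_\kappa$.*

**Lemma 2.2** ([16]) *Let $T:H\to H$ be nonexpansive, let $(x_n)$ be bounded, and suppose $x_n-Tx_n\to0$. Then every weak cluster point of $(x_n)$ lies in $\operatorname{Fix}(T)$. If also $\|x_n-p\|$ converges for every $p\in\operatorname{Fix}(T)$, then $(x_n)$ converges weakly.*

**Lemma 2.3** ([18, 19]) *Let $X=(X_1,\dots,X_r)$ have independent centered coordinates with $\|X_i\|_{\rm sg}\le K$. With an absolute constant $C$:*

(i) *$\|\sum c_iX_i\|_{\rm sg}\le CK(\sum c_i^2)^{1/2}$ for all real $c_i$;*

(ii) *(Hanson–Wright) for every real matrix $\Theta$ and $s\ge1$, with probability at least $1-2e^{-s}$,*
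$$|X^{\mathsf T}\Theta X-\mathbb EX^{\mathsf T}\Theta X|\le CK^2(\sqrt s\,\|\Theta\|_{\rm HS}+s\|\Theta\|).$$

For $\tau=(\lambda,\eta,\gamma)\in\Pi$ define
$$S(x,\xi)=x+\gamma A^*\big(J^{B_2}_\eta((I-\eta f_2)Ax+\xi)-Ax\big),$$
$$\Phi_\tau(x,\xi,\varepsilon)=J^{B_1}_\lambda\big((I-\lambda f_1)S(x,\xi)+\varepsilon\big).$$
In the next lemma, $\delta$ denotes the difference between the values of a quantity at two arguments $(x,\xi,\varepsilon)$ and $(x',\xi',\varepsilon')$.

**Lemma 2.4** *Let $\tau\in\Pi$ and $\Phi=\Phi_\tau$.*

(i) *There are $C$ and $\kappa\ge0$, with $\kappa>0$ if $\lambda<2\psi_1$, such that*
$$\|\delta\Phi-\delta\varepsilon\|^2+\kappa\|\delta\Phi-\delta x\|^2\le\|\delta x\|^2+2\gamma\langle A^*\delta\xi,\delta x\rangle+C(\|\delta\xi\|^2+\|\delta\varepsilon\|^2).\tag{2.2}$$
*The constant $C$ is locally bounded in $\tau$.*

(ii) *$S$ and $\Phi$ are nonexpansive in $x$ and Lipschitz in the errors. If $\Omega\neq\emptyset$, then $\operatorname{Fix}(\Phi(\cdot,0,0))=\Omega$, and $S(p,0)=p$ for $p\in\Omega$.*

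(iii) *For $\tau'\in\Pi$ near $\tau$,*
$$\|\Phi_{\tau'}(x,\xi,\varepsilon)-\Phi_\tau(x,\xi,\varepsilon)\|\le C|\tau'-\tau|(1+\|x\|+\|\xi\|+\|\varepsilon\|).$$

*Proof* If two inputs of a resolvent differ by $w+e$ and the outputs differ by $j$, then $\|j\|^2\le\langle j,w+e\rangle$. Equivalently,
$$\|j\|^2+\|j-w\|^2\le\|w\|^2+2\langle j,e\rangle.\tag{2.3}$$
Apply this to $J^{B_2}_\eta$ with $e=\delta\xi$, where $\|w\|\le\|A\delta x\|$. For $r=j-A\delta x$ it gives
$$2\langle A\delta x,r\rangle\le2\langle A\delta x+r,\delta\xi\rangle-\|r\|^2.$$
Since $\delta S=\delta x+\gamma A^*r$, we obtain
$$\|\delta S\|^2+\tfrac\gamma2(1-\gamma L)\|r\|^2\le\|\delta x\|^2+2\gamma\langle A^*\delta\xi,\delta x\rangle+\tfrac{2\gamma}{1-\gamma L}\|\delta\xi\|^2.\tag{2.4}$$
Now let $w=\delta((I-\lambda f_1)S)$. Inverse strong monotonicity and (2.3) give
$$\|w\|^2+(2\psi_1/\lambda-1)\|w-\delta S\|^2\le\|\delta S\|^2,$$
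$$\|\delta\Phi-\delta\varepsilon\|^2+\|\delta\Phi-w\|^2\le\|w\|^2+\|\delta\varepsilon\|^2.$$
Add these to (2.4) and use $\delta\Phi-\delta x=(\delta\Phi-w)+(w-\delta S)+\gamma A^*r$. This proves (i).

The Lipschitz assertions in (ii) follow from these inequalities and the definitions. Points of $\Omega$ are clearly fixed. Conversely, compare a fixed point $x$ with $p\in\Omega$, without errors. Then (2.4) forces $r=0$. So $Ax$ solves the second inclusion and $S(x,0)=x$, and hence $x$ solves the first.

For (iii), change the step sizes one at a time. All mappings involved are Lipschitz, and the resolvent identity gives $\|J^B_{\lambda'}z-J^B_\lambda z\|\le|1-\lambda'/\lambda|\,\|z-J^B_\lambda z\|$. □

**Lemma 2.5** *Let $(\omega_i)_{i\ge0}\subset\mathbb R$ and $(X_i)_{i\ge0}\subset H$ be finitely supported, put $\omega_i=0$ for $i<0$, and let $\|\hat\omega\|=\max_{|z|=1}|\sum\omega_iz^i|$. For an integer $m\ge1$ define*
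$$W_{ij}=\sum_{s=0}^{m-1}\Big(1-\frac sm\Big)\omega_{i-s}\omega_{j-s}\quad(i\ne j),\qquad W_{ii}=0.$$
*Then $\|W\|\le\|\hat\omega\|^2$, and*
$$\Big\|\sum_i\omega_iX_i\Big\|^2\le\Big(\max_i\omega_i^2+\frac{\|\hat\omega\|^2}m\Big)\sum_i\|X_i\|^2+\sum_{i,j\ge0}W_{ij}\big(\langle X_i,X_j\rangle-\langle X_{i+1},X_{j+1}\rangle\big).$$

*Proof* Put $Y_s=\sum_i\omega_iX_{i+s}$ and $O_s=\|Y_s\|^2-\sum_i\omega_i^2\|X_{i+s}\|^2$. Summation by parts gives
$$O_0=\frac1m\sum_{s=1}^mO_s+\sum_{s=0}^{m-1}\Big(1-\frac sm\Big)(O_s-O_{s+1}).$$
The last sum is the term containing $W$. By Parseval's identity, $\sum_sO_s\le\sum_s\|Y_s\|^2\le\|\hat\omega\|^2\sum_i\|X_i\|^2$. This proves the inequality.

The same Parseval bound, for scalar $X_i$, shows that the matrix defined like $W$ but with its diagonal retained lies between $0$ and $\|\hat\omega\|^2I$. So does its diagonal, and $W$ is the difference of the two. □

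The next lemma is the main estimate. It allows the vectors $u_k$ to depend on the whole noise sequence, including its future.

**Lemma 2.6** *Let $(\zeta^1_n),\dots,(\zeta^d_n)$ be noises of order $a$, not necessarily independent of one another. Almost surely, the following holds for all $\kappa\ge0$ with $a(\kappa)<a$, all $C_0>0$ and all $v_1,\dots,v_d\in H$.*

*Put $e_n=\zeta^1_nv_1+\dots+\zeta^d_nv_d$. There are $\delta>0$ and $n_0$ with this property. Let $n\ge n_0$, $1\le t\le N$ and $R\ge1$, and let $u_n,\dots,u_{n+t}$ be vectors of norm at most $R$ such that, for $n\le k,l<n+t$,*
$$\|u_{k+1}\|^2+\kappa\|u_{k+1}-u_k\|^2\le\|u_k\|^2+2\langle e_k,u_k\rangle+C_0R^2/N,\tag{2.5}$$
$$\|u_{k+1}-u_{l+1}\|^2\le\|u_k-u_l\|^2+2\langle e_k-e_l,u_k-u_l\rangle+C_0R^2/N.\tag{2.6}$$
*Then*
$$\Big|\sum_{k=n}^{n+t-1}\langle e_k,u_k\rangle\Big|\le N^{-\delta}R.$$

*Proof* We treat the cases $\kappa>0$ and $\kappa=0$ in parallel, with one event of probability one for each. If $\kappa>0$, let $P=\sqrt N$ and let $h_0$ be the power of two in $[P,2P)$. If $\kappa=0$, let $P=N$ and $h_0=1$. In both cases
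$$N\le h_0P\le2N,\qquad N^{1/2}P^{1/6}=N^{a(\kappa)}.$$
Fix $a'\in(a(\kappa),a)$, and put $\sigma=N^{-a'}$ and $m=\lceil P^{2/3}\rceil$. Relabel the indices so that $n$ becomes $0$. Set $u_k=0$ for $k>t$, and set all noises to zero for $k\ge t$.

A *kernel* is one of the following functions $g$ on $\{0,\dots,h-1\}$:

- the constant $1/h$, with $h=h_0$;
- for $h=2,4,\dots,h_0$, the function equal to $1/h$ on the first half and $-1/h$ on the second.

For any sequence $(z_k)$ write $z^g_k=\sum_rg(r)z_{k+r}$. If $\zeta$ is one of the $d$ noises, put $\omega_i=h\zeta^g_{ih}$ for $i\ge0$. Expansion in the Haar basis gives
$$\sum_k\zeta_ku_k=\sum_g\sum_i\omega_iu^g_{ih}.\tag{2.7}$$

*Step 1: the random estimates.* Almost surely, for all large $n$, all $t$, all $d$ noises and all kernels,
$$\Big|\sum_{k\in J}\zeta_k\Big|\le\sigma\sqrt{|J|}\ \text{ for every interval }J,\qquad\|\hat\omega\|\le\sigma\sqrt N,\qquad|W_{ij}|\le\sigma^2h\sqrt m.\tag{2.8}$$
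The first bound follows from Lemma 2.3(i). So does the second, by the argument of Salem and Zygmund [20]: Bernstein's inequality reduces the maximum, up to a factor $2$, to $8N$ points of the circle.

For the third bound, the $\omega_i$ are independent and centered, with sub-Gaussian norm $O(N^{-a}\sqrt h)$. The quantity $W_{ij}$ is a quadratic form in them. Its matrix has zero diagonal, norm at most $1$ and Hilbert–Schmidt norm at most $\sqrt m$. Apply Lemma 2.3(ii) with $s=N^{a-a'}$.

For each $n$ there are polynomially many events in $N$, each failing with probability $O(\exp(-N^{a-a'}))$. Since $N\ge n^\beta$, the Borel–Cantelli lemma applies. The rest of the proof is deterministic.

*Step 2: the Gram matrix changes little along its diagonals.* Put
$$\Gamma=\Big|\sum_k\langle e_k,u_k\rangle\Big|,\qquad\rho^2=R^2+\Gamma,$$
and, for $k,l\ge0$,
$$\Delta_{kl}=\langle u_k,u_l\rangle-\langle u_{k+1},u_{l+1}\rangle+\langle e_k,u_l\rangle+\langle u_k,e_l\rangle.$$
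We claim that
$$\sum_{k,l\ge0}|\Delta_{kl}|\le CN\rho^2.\tag{2.9}$$
For $k,l<t$, inequalities (2.5) and (2.6) say that
$$D_k=\Delta_{kk}+C_0R^2/N\ge0,\qquad D_{kl}=D_k+D_l-2\Delta_{kl}-C_0R^2/N\ge0.$$
Telescoping gives $\sum_{k<t}D_k\le C\rho^2$. Moreover,
$$\sum_{k,l<t}\Delta_{kl}=\Big\|\sum_{k<t}u_k\Big\|^2-\Big\|\sum_{k<t}u_{k+1}\Big\|^2+2\Big\langle\sum_{k<t}e_k,\sum_{k<t}u_k\Big\rangle=O(NR^2),$$
because $\|\sum e_k\|\le C\sigma\sqrt N\le C$. Hence $\sum D_{kl}\le CN\rho^2$. Since $2|\Delta_{kl}|\le D_k+D_l+D_{kl}+C_0R^2/N$, the entries with $k,l<t$ satisfy (2.9). Only $O(N)$ other entries are nonzero, and each is $O(R^2)$.

*Step 3: block averages.* For every kernel and $0\le s<h$,
$$\sum_i\|u^g_{ih+s}\|^2\le CP\rho^2,\qquad\sum_i\|e^g_{ih+s}\|^2\le C\sigma^2N/h^2.\tag{2.10}$$
Each sum has $O(N/h)$ nonzero terms. This proves the second bound, by (2.8), and the first for the constant kernel. The other kernels occur only when $\kappa>0$. In that case, summing (2.5) gives $\sum_k\|u_{k+1}-u_k\|^2\le C\rho^2$. Since $g$ has sum zero,
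$$\|u^g_k\|^2\le h\sum_{r<h}\|u_{k+r+1}-u_{k+r}\|^2,$$
and $h\le2P$ finishes the proof of (2.10).

*Step 4: conclusion.* Fix $\zeta$ and $g$, and put $X_i=u^g_{ih}$. Telescoping over $h$ steps gives
$$\langle X_i,X_j\rangle-\langle X_{i+1},X_{j+1}\rangle=\tilde\Delta_{ij}-\sum_{s<h}\big(\langle e^g_{ih+s},u^g_{jh+s}\rangle+\langle u^g_{ih+s},e^g_{jh+s}\rangle\big),$$
where
$$\tilde\Delta_{ij}=\sum_{s,r,r'<h}g(r)g(r')\Delta_{ih+s+r,\,jh+s+r'}.$$
By (2.9), $\sum_{i,j}|\tilde\Delta_{ij}|\le CN\rho^2/h$.

Apply Lemma 2.5. Use the entrywise bound on $W$ for the terms $\tilde\Delta_{ij}$, and the bound $\|W\|\le\sigma^2N$ together with (2.10) for the terms containing $e^g$. This yields
$$\Big\|\sum_i\omega_iX_i\Big\|^2\le C\Big[\Big(\sigma^2h+\frac{\sigma^2N}m\Big)P\rho^2+\sigma^2N\sqrt m\,\rho^2+\sigma^3N^{3/2}P^{1/2}\rho\Big].$$
With $z=\sigma N^{1/2}P^{1/6}=N^{a(\kappa)-a'}\le1$, the right side is at most $C(z^2\rho^2+z^3\rho)\le Cz^2\rho^2$.

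There are $O(\log N)$ kernels, so (2.7) gives $\Gamma\le Cz(\log N)(R+\sqrt\Gamma)$. Thus $\Gamma\le Cz(\log N)R$ for large $n$, and any $\delta\in(0,a'-a(\kappa))$ works. □

## 3 Main results

A *run* is a sequence generated by (1.1), from any initial points and with any contraction $f$, under the following conditions:

(A1) $\alpha_n=c(n+1)^{-\beta}$, with $c,\beta\in(0,1]$ fixed;

(A2) $\tau_n=(\lambda_n,\eta_n,\gamma_n)\in\Pi$, and $|\tau_n-\tau|=O(\alpha_n)$ for some $\tau=(\lambda,\eta,\gamma)\in\Pi$;

(A3) $\theta_n\ge0$ and $\theta_n\|x_n-x_{n-1}\|=o(\alpha_n)$.

The threshold $a^*$ of a run is given by (1.3).

**Theorem 3.1** *Let $(\varepsilon_n)$ and $(\xi_n)$ take values in fixed finite-dimensional subspaces of $H_1$ and $H_2$. Suppose that each of their coordinate sequences, in fixed bases, is a noise of order $a>7/12$. Then, almost surely, the following holds: for every solvable problem, every run with $a^*<a$ converges strongly to the point $p=P_\Omega f(p)$.*

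*Proof* Put $\varepsilon_0=0$. Work on the event where Lemma 2.6 holds for the coordinates of $(\varepsilon_{n-1})$ and $(\xi_n)$, and where $\|\varepsilon_n\|^2+\|\xi_n\|^2=o(\alpha_n)$. This event does not depend on the problem.

Fix a problem and a run, and let $q<1$ be the contraction constant of $f$. Put $\Phi=\Phi_\tau$ and $T=\Phi(\cdot,0,0)$. The set $\Omega=\operatorname{Fix}(T)$ is closed and convex, so $p$ is well defined. Define
$$w=f(p)-p,\qquad u_n=x_n-p-\varepsilon_{n-1},\qquad e_n=\varepsilon_{n-1}+\gamma A^*\xi_n,$$
$$R_n=\max\{1,\|u_n\|,\dots,\|u_{n+N}\|\}.$$

*Step 1: the errors contribute little.* By (A2), (A3) and Lemma 2.4, for $n\le k<n+N$,
$$u_{k+1}=\Phi(x_k,\xi_k,\varepsilon_k)-p-\varepsilon_k+O(R_n/N).\tag{3.1}$$
Apply (2.2) to $(x_k,\xi_k,\varepsilon_k)$ and $(p,0,0)$, and then to the arguments with indices $k$ and $l$. Substitute $x_k-p=u_k+\varepsilon_{k-1}$ and (3.1). All terms quadratic in the errors are $O(1/N)$. We obtain (2.5) and (2.6) with $R=R_n$, with $\kappa/2$ in place of $\kappa$, and with $C_0$ independent of $n$. Lemma 2.6 gives
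$$\max_{1\le t\le N}\Big|\sum_{k=n}^{n+t-1}\langle e_k,u_k\rangle\Big|=o(1)R_n.\tag{3.2}$$

*Step 2: a recursive inequality.* Let $\Psi_n=\Phi_{\tau_n}(x_n,\xi_n,\varepsilon_n)-p-\varepsilon_n$. By (2.2) for $\tau_n$,
$$\|\Psi_n\|^2\le\|u_n\|^2+2\langle e_n,u_n\rangle+o(\alpha_n)(1+\|u_n\|).$$
We also have $\|y_n-p\|\le\|u_n\|+o(1)$ and
$$u_{n+1}=(1-\alpha_n)\Psi_n+\alpha_n(f(y_n)-f(p))+\alpha_nw+o(\alpha_n).$$
Use $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ and the convexity of $\|\cdot\|^2$. With $\mu=1-q^2$,
$$\|u_{n+1}\|^2\le(1-\mu\alpha_n)\|u_n\|^2+2\langle e_n,u_n\rangle+2\alpha_n\langle w,u_{n+1}\rangle+o(\alpha_n)(1+\|u_n\|+\|u_{n+1}\|).$$
For $1\le t\le N$ put $\varrho_k=\prod_{j=k+1}^{n+t-1}(1-\mu\alpha_j)$. These weights increase with $k$ and are at most $1$. Iterating, and using summation by parts with (3.2), we get
$$\|u_{n+t}\|^2\le\varrho_{n-1}\|u_n\|^2+2\sum_{k=n}^{n+t-1}\varrho_k\alpha_k\langle w,u_{k+1}\rangle+o(1)R_n,\tag{3.3}$$
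uniformly in $t$. When $t=N$, we have $\varrho_{n-1}\le\vartheta:=e^{-\mu c/2}<1$.

*Step 3: boundedness.* The last two terms of (3.3) are at most $CR_n$. Hence $R_n\le\|u_n\|+C$, and
$$\|u_{n+N}\|^2\le\vartheta\|u_n\|^2+C(1+\|u_n\|).$$
So $(u_n)$ is bounded along the indices $n_{i+1}=n_i+N_{n_i}$, and therefore bounded. By (3.1), $x_{n+1}-Tx_n\to0$.

*Step 4: convergence.* For fixed $\ell$ let $\bar x_k=\ell^{-1}\sum_{i=1}^\ell x_{k+i}$. As $k\to\infty$,
$$\begin{aligned}\|\bar x_k-T\bar x_k\|^2&=\frac1\ell\sum_{i=1}^\ell\big(\|x_{k+i}-T\bar x_k\|^2-\|x_{k+i}-\bar x_k\|^2\big)\\&\le\frac1\ell\sum_{i=1}^\ell\big(\|x_{k+i}-T\bar x_k\|^2-\|x_{k+i+1}-T\bar x_k\|^2\big)+o(1)\le\frac C\ell+o(1).\end{aligned}$$
We have $\langle w,x-p\rangle\le0$ for $x\in\Omega$. By Lemma 2.2, for every $\delta>0$ there is therefore an $\ell$ such that $\langle w,\bar x_k-p\rangle\le\delta$ for all large $k$.

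Split the sum in (3.3) into blocks of length $\ell$. On each block the weights $\varrho_k\alpha_k$ are constant up to a factor $1+o(1)$, and an incomplete block contributes $O(\ell\alpha_n)$. By (2.1), the middle term of (3.3) is at most $4c\delta+o(1)$. Thus
$$\limsup_i\|u_{n_i}\|^2\le4c\delta/(1-\vartheta).$$
Since $\delta$ is arbitrary, $u_{n_i}\to0$. A last use of (3.3) gives $u_n\to0$, that is, $x_n\to p$. □

We now show that neither exponent can be lowered. The counterexample is a mapping whose state stores a long stretch of past and future errors. The stored signal is amplified before it meets the error and damped afterwards. The error makes the outgoing signal slightly stronger than the incoming one, so the damping prevails for every pair of states. This is enough for the mapping to have a nonexpansive extension.

**Theorem 3.2** *Let $\dim H_1=\infty$, let $v\in H_1$ be a unit vector, and let $(s_n)$ be independent uniform signs.*

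(i) *Let $\kappa\ge0$ and $0<a<a(\kappa)$. Almost surely there is $T\in\mathcal A_\kappa$ on $H_1$, with $T0=0$, for which no bounded sequence satisfies*
$$x_{n+1}=Tx_n+s_n\alpha_n^av+O(\alpha_n).\tag{3.4}$$

(ii) *Let $0<\lambda\le2\psi_1$ and $0<a<a^*$, and take $\varepsilon_n=s_n\alpha_n^av$, $\xi_n=0$. Almost surely there is a $\psi_1$-inverse strongly monotone $f_1$ with $f_1(0)=0$ such that, for the solvable problem with $B_1=0$ and $f_2=B_2=0$, every run with $\lambda_n\to\lambda$ is unbounded.*

*Proof* For (ii), apply (i) with $\kappa=2\psi_1/\lambda-1$ and put $f_1=(I-T)/\lambda$. A bounded run would satisfy (3.4), by (A2) and (A3). It remains to prove (i).

*Step 1: parameters.* Fix a large $n$. Put $\sigma_t=\alpha_t^a$ and $\sigma=\sigma_{3n}$, so that $\sigma\asymp N^{-a}$ and $\sigma\le\sigma_t\le C\sigma$ for $n/2\le t\le3n$. Let $K=N^{\min\{1,2a\}}$ and
$$(h,M)=\begin{cases}(\lceil K^{1/2}\rceil,\lceil K^{5/6}\rceil),&\kappa>0,\\(1,\lceil K^{2/3}\rceil),&\kappa=0,\end{cases}\qquad b=\frac{\sigma K}{M\log N}.$$
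Then $h^2\le4K\le4N$, $h\log N=o(M)$, $M=o(N)$ and $K/M\asymp\sqrt{M/h}$. Hence
$$\sigma=o(b),\qquad b\sqrt{h\log N/M}=o(\sigma),\qquad Mb=o(K\sigma).\tag{3.5}$$
Since $a(\kappa)\min\{1,2a\}>a$ and $\sigma\sqrt K\le C$, we also have
$$b\sqrt M\asymp\frac{\sigma K^{a(\kappa)}}{\log N}\to\infty,\qquad b\sqrt{h\log N}\le C\sigma K^{5/12}\to0.\tag{3.6}$$

*Step 2: a finite trajectory.* On sequences indexed by $\mathbb Z$, let $(Vx)(j)=x(j-1)$ and $\nabla=I-V$. Let $\chi\in\ell^2(\mathbb Z)$ be the unit vector supported on $\{1,\dots,h\}$ and proportional there to $\sin^2(\pi j/(h+1))$. Then $\|\nabla\chi\|\le C/h$ and $\|\nabla^2\chi\|\le C/h^2$.

Define $w(j)\ge0$ by
$$w(j)^2=\max\{0,\ 1-\operatorname{dist}(j,[1,h])/M\}.$$
For every sequence $d$, with products taken coordinatewise,
$$\|wd\|^2-\|wVd\|^2=\frac1M\sum_{j=h}^{h+M-1}d(j)^2-\frac1M\sum_{j=1-M}^0d(j)^2.\tag{3.7}$$
For $n\le k\le n+N$ put
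$$F_k=\sum_{t\ge1}(b+\sigma_t\mathbf 1_{t<k})\,s_t\,V^{k-1-t}\chi,\qquad X_k=wF_k,\qquad Y_k=\frac{wVF_k}{1-\alpha_k}.$$
Each coordinate of $F_k$ is a finite sum. The vectors $X_k$ and $Y_k$ involve only indices $t$ with $|t-k|\le M+h$, and these lie in $[n/2,3n]$. Since $F_{k+1}=VF_k+\sigma_ks_k\chi$ and $w\chi=\chi$,
$$X_{k+1}=(1-\alpha_k)Y_k+\sigma_ks_k\chi.\tag{3.8}$$
We add an index $*$ with $F_*=X_*=Y_*=0$.

*Step 3: concentration.* Let $\phi$ be a sequence with at most $4h$ nonzero entries. Let $p_j\in[0,1]$, with at most $3M$ of them nonzero, and let $c_t\in[0,2b]$. The matrix with entries $\sqrt{p_j}\,c_t\phi(j+t)$ has norm at most $2b\|\phi\|_1\le4b\sqrt h\|\phi\|$, and Hilbert–Schmidt norm at most $2b\sqrt{3M}\|\phi\|$. Lemma 2.3(ii) gives
$$\sum_jp_j\Big(\sum_ts_tc_t\phi(j+t)\Big)^2=\sum_{j,t}p_jc_t^2\phi(j+t)^2+O\big(b^2\|\phi\|^2\sqrt{hM\log N}\big).\tag{3.9}$$
The failure probability can be made smaller than any fixed power of $1/N$. We use (3.9) for $O(N^2)$ deterministic choices of the data. Almost surely, all these instances hold for all large $n$. Likewise, by Lemma 2.3(i), $|F_k(j)|\le Cb\sqrt{\log N}$ for $0\le j\le h$ and all $k$.

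Since $\sum_jw(j)^2=M+h-1$, it follows from (3.5), (3.6) and (3.9) that, uniformly in $k$,
$$\|X_k\|=(1+o(1))\,b\sqrt M\to\infty,\qquad|\langle X_k,\chi\rangle|+|\langle Y_k,\chi\rangle|\to0.\tag{3.10}$$

*Step 4: the inequality for pairs.* Take $n\le l<k\le n+N$, or $l=*$. Put $d=F_k-F_l$ and
$$\phi=V^{k-1}\chi-V^{l-1}\chi,\qquad\nu=\|\phi\|^2,$$
where the second term of $\phi$ is omitted if $l=*$. We prove that, for large $n$,
$$\mathcal Q_\kappa(X_k-X_l,Y_k-Y_l)\ge b\sigma\nu.\tag{3.11}$$

If $l\ne*$, let $\ell=k-l$. A shift of $\chi$ by $h$ or more is orthogonal to $\chi$, so the triangle inequality gives $\sqrt2\le\lceil h/\ell\rceil\sqrt\nu$. Also $\|\nabla\phi\|\le\min\{2\|\nabla\chi\|,\ell\|\nabla^2\chi\|\}$. Therefore
$$\min\{1,\ell/h\}\le\sqrt{2\nu},\qquad\|\nabla\phi\|\le C\sqrt\nu/h.\tag{3.12}$$
The second bound also holds for $l=*$.

By the support of $\chi$,
$$d(j)=\sum_tb\,s_t\phi(j+t)\quad(j\le0),\qquad d(j)=\sum_t(b+\sigma_t)s_t\phi(j+t)\quad(j\ge h).$$
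Hence (3.7), (3.9) and (3.5) give the main term:
$$\|wd\|^2-\|wVd\|^2\ge\big((b+\sigma)^2-b^2\big)\nu-Cb^2\nu\sqrt{h\log N/M}\ge(2-o(1))\,b\sigma\nu.\tag{3.13}$$

Next we show that
$$\|wd\|^2\le C\nu(Mb^2+\sigma^2h^2),\qquad\|w\nabla d\|^2\le C\nu(Mb^2/h^2+\sigma^2).\tag{3.14}$$
For $l=*$ this is (3.9), applied to $\phi$ and $\nabla\phi$. For $\ell\ge h$ we have $\nu=2$, and it follows from the case $l=*$ by the triangle inequality. For $\ell<h$ write $d=d'+r$, where
$$d'(j)=\sum_t(b+\sigma_t\mathbf 1_{t<l})s_t\phi(j+t),\qquad r=\sum_{l\le t<k}\sigma_ts_tV^{k-1-t}\chi.$$
Apply (3.9) to $d'$ and $\nabla d'$. For the remainder, $\|r\|\le C\sigma\ell$ and $\|\nabla r\|\le C\sigma\ell/h$. Now (3.12) gives (3.14).

By (3.5), (3.13) and (3.14),
$$\|wVd\|^2\le\|wd\|^2=o(Kb\sigma\nu).$$
If $\kappa>0$, then $h^2\ge K$, and so also $\|w\nabla d\|^2=o(b\sigma\nu)$.

Finally, put $\tilde\alpha_k=\alpha_k/(1-\alpha_k)$. Then
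$$Y_k-Y_l=wVd+E,\qquad E=\tilde\alpha_kwVd+(\tilde\alpha_k-\tilde\alpha_l)wVF_l,$$
with the last term absent if $l=*$. By (2.1) and (3.12), $\tilde\alpha_k\le C/K$ and $|\tilde\alpha_k-\tilde\alpha_l|\le C\sqrt\nu/K$. The case $l=*$ above gives $\|wVF_l\|^2=o(Kb\sigma)$. Thus $\|E\|^2=o(b\sigma\nu/K)$, and consequently
$$\|Y_k-Y_l\|^2=\|wVd\|^2+o(b\sigma\nu),$$
$$\kappa\|(X_k-X_l)-(Y_k-Y_l)\|^2=\kappa\|w\nabla d-E\|^2=o(b\sigma\nu).$$
Together with (3.13), this proves (3.11).

*Step 5: one mapping for infinitely many $n$.* For each large $n$, let $G_n$ be the set of pairs $(X_k,Y_k)$ with $n\le k\le n+N$. Let $\mu_n=b\sigma>0$, and let $\rho_n$ be the largest modulus of the $\chi$-components of these vectors. By (3.10), $\rho_n\to0$. Choose $n_1<n_2<\cdots$ so that all $\rho_{n_j}\le1$ and
$$(4+8\kappa)\rho_{n_j}\le\mu_{n_i}\qquad(i<j).$$

Each $G_{n_i}$ involves a finite-dimensional space, which we take to contain its vector $\chi$. Embed these spaces isometrically in $H_1$, so that every $\chi$ goes to $v$ and the orthogonal complements of the vectors $\chi$ go to mutually orthogonal subspaces.

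Let $(X,Y)\in G_{n_i}$ and $(X',Y')\in G_{n_j}$ with $i<j$. Their mutual inner products involve only the $v$-components. By (3.11) with $l=*$,
$$\mathcal Q_\kappa(X-X',Y-Y')\ge\mu_{n_i}+\mu_{n_j}-(4+8\kappa)\rho_{n_i}\rho_{n_j}\ge0.$$
So Lemma 2.1 applies to $\{(0,0)\}\cup\bigcup_iG_{n_i}$. It gives $T\in\mathcal A_\kappa$ with $T0=0$ and $TX_k=Y_k$ on each of the chosen trajectories.

Suppose that a bounded sequence $(x_k)$ satisfies (3.4). Then
$$x_{k+1}=(1-\alpha_k)Tx_k+\sigma_ks_kv+O(\alpha_k).$$
For $n=n_i$ and $n\le k<n+N$, comparison with (3.8) gives
$$\|X_{k+1}-x_{k+1}\|\le(1-\alpha_k)\|X_k-x_k\|+C\alpha_k.$$
By (2.1), $\|X_{n+N}\|\le e^{-c/2}\|X_n\|+C$. As $i\to\infty$, this contradicts (3.10). □

*Remark 3.3* Both exponents come from one balance. Suppose that the state varies on a time scale $h$ and stores $M$ errors. The signal amplitude can exceed the error size by a factor $\sqrt{M/h}$ before random fluctuations destroy (3.13). It can exceed it by a factor $N/M$ before the viscosity prevails. The two factors agree when $M=N^{2/3}h^{1/3}$, and the state is then about $N^{2/3}h^{-1/6}$ times as large as the error. At the endpoint step size one may take $h=1$. For smaller steps, the term $\kappa\|x-y\|^2$ leads to $h=\sqrt N$.

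## 4 Applications and examples

### 4.1 Forward–backward splitting without viscosity

Here we take $c=\beta=1$, so that a noise of order $a$ has size $n^{-a}$. The iteration in part (i) below is Moudafi's method with errors. It includes the proximal point algorithm with constant step.

**Corollary 4.1**

(i) *Let the errors be as in Theorem 3.1, with $a>7/12$. Almost surely, for every solvable problem and every $\tau\in\Pi$ with $\lambda<2\psi_1$, every sequence $x_{n+1}=\Phi_\tau(x_n,\xi_n,\varepsilon_n)$ converges weakly to a point of $\Omega$.*

(ii) *Let $0<a<7/12$, and let $H_1$, $v$ and $(s_n)$ be as in Theorem 3.2. Almost surely there is a maximal monotone $B$ with $0\in B(0)$ for which every sequence*
$$x_{n+1}=J^B_1\big(x_n+s_n(n+1)^{-a}v\big)$$
*is unbounded.*

*Proof* (i) Fix any $p\in\Omega$, and define $u_n,e_n,R_n$ as in the proof of Theorem 3.1. Lemma 2.4 gives (2.5) and (2.6). More precisely, for some $\kappa'>0$ and $a'>1/2$,
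$$\|u_{k+1}\|^2+\kappa'\|u_{k+1}-u_k\|^2\le\|u_k\|^2+2\langle e_k,u_k\rangle+Ck^{-2a'}.\tag{4.1}$$
By Lemma 2.6, $R_n\le\max\{1,\|u_n\|\}+Cn^{-\delta}$ for some $\delta>0$. Applying this along $n_{i+1}=2n_i+1$ shows that $(u_n)$ is bounded.

Lemma 2.6 now shows that $\sum_k\langle e_k,u_k\rangle$ converges. By (4.1), $\|x_n-p\|$ converges and $x_{n+1}-x_n\to0$. Hence $x_n-\Phi_\tau(x_n,0,0)\to0$, and Lemma 2.2 applies.

(ii) The points $w_n=x_n+s_n\alpha_n^av$ satisfy $w_{n+1}=J^B_1w_n+s_{n+1}\alpha_n^av+O(\alpha_n)$. Use Theorem 3.2(i) with $\kappa=1$ and the signs $(s_{n+1})$. □

### 4.2 The parameter choices of [1]

*Example 4.2* Let $\alpha_n=10^{-6}/(n+1)$. Every step size rule in [1, Table 1] satisfies (A2), and the inertial rule [1, (4.5)] satisfies (A3). The threshold is determined by the rule for $\lambda_n$.

| Type of $\lambda_n$ in [1] | $\lim\lambda_n$ | Threshold $a^*$ |
|---|---|---|
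| A1–A5, B1, B2, C1, C2 | less than $2\psi_1$ | $7/12$ |
| A6, B3 | $2\psi_1$ | $2/3$ |

Take $\varepsilon_n=s_n\alpha_n^{5/8}v$ and $\xi_n=0$ in an infinite-dimensional space. These errors violate both parts of (1.2). Almost surely, the algorithm with $\lambda_n=1.9\psi_1$ converges strongly on every solvable problem. Almost surely, the same errors make the algorithm with $\lambda_n=2\psi_1$ unbounded on some solvable problem.

### 4.3 The role of the hypotheses

*Example 4.3* The restriction to finitely many error directions cannot simply be dropped from Theorem 3.1. Let $(v_n)$ be an orthonormal basis of $H_1=\ell^2$, and let $\varepsilon_n=s_n\alpha_n^av_n$ with $0<a<1$. Let $T$ be the linear isometry with $T(s_nv_n)=s_{n+1}v_{n+1}$. Take $f_1=(I-T)/(2\psi_1)$ and $\lambda_n=2\psi_1$, and let $B_1,B_2,f_2,f,\theta_n,\xi_n$ and $x_1$ be zero. Then $x_{n+1}=r_ns_nv_n$, where $r_0=0$ and
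$$r_n=(1-\alpha_n)r_{n-1}+\alpha_n(1-\alpha_n)\alpha_n^{a-1}.$$
Since $\alpha_n^{a-1}\to\infty$ and $\sum\alpha_n=\infty$, we have $r_n\to\infty$.

*Remark 4.4* Let $a>1/2$, and consider $x_{n+1}=Tx_n+s_n(n+1)^{-a}v$ with $T$ nonexpansive and $T0=0$.

If $T$ is fixed in advance, the conditional expectation of $\|x_{n+1}\|^2$ given the past is at most $\|x_n\|^2+(n+1)^{-2a}$. Hence $(x_n)$ is almost surely bounded [8].

If $T$ is linear, von Neumann's inequality [21] bounds the contribution of the errors with indices in $[n,n+t]$ by
$$\max_{|z|=1}\Big|\sum_{k=n}^{n+t}s_k(k+1)^{-a}z^k\Big|.$$
As in Step 1 of Lemma 2.6, this is almost surely $O(n^{-\delta})$ for some $\delta>0$, uniformly in $t\le n$. Summing over dyadic intervals shows that, almost surely, $(x_n)$ is bounded for all linear $T$ simultaneously.

So for $\beta=1$ and $1/2<a<a(\kappa)$, the mapping in Theorem 3.2 has to be nonlinear and has to depend on the signs.

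## 5 Conclusion

Under (A1)–(A3), for independent centered sub-Gaussian errors of size $\alpha_n^a$ in finitely many directions, we have obtained the following.

1. If $\lim\lambda_n<2\psi_1$, condition (1.2) can be replaced by $a>7/12$. Almost surely, strong convergence then holds for all solvable problems simultaneously.
2. If $\lim\lambda_n=2\psi_1$, the same is true for $a>2/3$.
3. In infinite dimension neither exponent can be lowered, even for errors in a single direction and even if only boundedness is required.

We have not decided the borderline case $a=a^*$, where the logarithmic factors in both proofs matter. Nor have we determined the thresholds for errors spread over infinitely many directions, or for step sizes that vary more than (A2) allows.
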